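# Analytic quasi-monotone operators on open convex sets are pseudo-monotone up to a scalar factor, with an application to bilevel variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a smooth quasi-monotone operator on an open convex subset of a real Hilbert space. Suppose that $M$ has no zero of infinite order, as is the case when $M$ is real analytic and not identically zero. We prove that $M=gN$, where $g\ge0$ is a continuous function and $N$ is a continuous pseudo-monotone operator. A zero of $M$ satisfies Minty's inequality on the whole domain exactly when its order is odd. Across all other zeros, $M/\|M\|$ extends with local Hölder exponent $1/2$. This exponent is optimal even for polynomial gradients in the plane. As an application, we show that an inertial projection method converges strongly to the solution of a strongly monotone Lipschitz variational inequality over the Minty solution set of $M$. For this we assume that the Minty set is nonempty, that $M$ is nonzero on a dense subset of the feasible set, and that the smoothness and finite-order conditions hold uniformly on bounded subsets of the whole space. Neither weak continuity nor finiteness of the zero set is required.

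*Keywords.* Bilevel variational inequality, quasi-monotone operator, pseudo-monotone operator, Minty solution, Armijo step size.

*2020 Mathematics Subject Classification.* 47H05, 47J20, 47J25, 49J40.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given operators $F$ and $M$, the bilevel variational inequality problem (BVIP) asks for a point
$$x^*\in\Omega\quad\text{with}\quad\langle Fx^*,y-x^*\rangle\ge0\quad\forall y\in\Omega,\tag{1}$$
where
$$\Omega=\{x\in C:\langle Mx,y-x\rangle\ge0\ \ \forall y\in C\}.\tag{2}$$
Projection methods approach $\Omega$ through the closed convex set of Minty solutions,
$$S=\{x\in C:\langle My,y-x\rangle\ge0\ \ \forall y\in C\}.\tag{3}$$

If $M$ is continuous and pseudo-monotone, then $S=\Omega$. The method of Solodov and Svaiter [15] projects onto sets $\{x\in C:\langle Mt,x-t\rangle\le0\}$ with $t\in C$, all of which contain $S$. Tan and Cho [16] combined such cuts with inertia and the hybrid steepest descent step of Yamada [17] to treat the BVIP for pseudo-monotone $M$. The recent complexity results for hierarchical problems in [3, 4] assume a monotone lower level.

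For quasi-monotone $M$, zeros of the operator can enlarge $\Omega$. For instance, $Mx=x^2/(1+x^2)$ and $C=[-1,1]$ give $\Omega=\{-1,0\}$ and $S=\{-1\}$. The set $S$ may even be empty when $\Omega$ is not [19]. Assuming $S\ne\emptyset$, Ye and He [19] obtained convergence to a point of $\Omega$ in finite dimensions. Liu and Yang [12] proved weak convergence in Hilbert spaces for Lipschitz, weakly sequentially continuous operators with finitely many zeros in $C\setminus S$.

Li and Wang [11] proposed inertial projection methods for the BVIP with $M$ quasi-monotone on all of $H$. Their Lemma 3.4 uses the inclusion $\Omega\subset S$, which fails in the example above. This raises the question behind any such extension: how far can a quasi-monotone operator on an open set be from a pseudo-monotone one?

In the example, $M$ is a constant operator multiplied by a nonnegative function. We prove that, for analytic operators, a scalar factor is the only difference between the two classes. More generally, let $M$ be smooth and quasi-monotone on an open convex set, with no zero of infinite order. Theorem 3.5 establishes the following.

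- A zero satisfies Minty's inequality on the whole domain if and only if its order is odd.
- The direction $M/\|M\|$ extends across the zeros of even order with local Hölder exponent $1/2$.
- $M=gN$, with $g\ge0$ continuous and $N$ continuous and pseudo-monotone.

If $M$ is nonzero on a dense subset of $C$, it follows that $S$ is the solution set of a pseudo-monotone variational inequality. The other points of $\Omega$ then disappear under an arbitrarily small perturbation of $M$. This leads us to the bilevel problem
$$x^\dagger\in S\quad\text{with}\quad\langle Fx^\dagger,y-x^\dagger\rangle\ge0\quad\forall y\in S.\tag{4}$$
Theorem 3.11 solves (4) by a normalized version of the first method of [11], when $S\neq\emptyset$ and $F$ is strongly monotone and Lipschitz. It requires the hypotheses on $M$ to hold uniformly on bounded subsets of $H$. This uniformity is automatic for polynomials and in finite dimensions.

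The closest structural results known to us involve first derivatives only. Affine quasi-monotone maps on open convex sets are pseudo-monotone [9], and the criteria of Crouzeix and Ferland [6] for differentiable maps separate the two classes by a condition at the zeros. Hadjisavvas [7] studied pseudo-monotone operators up to positive multiples. Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1] showed that a quasi-convex polynomial of odd degree is a monotone function of one linear form. Our Lemma 3.1 is an operator version of their result. Deriving a Hölder estimate from rescaling and a Liouville theorem is a method of elliptic regularity theory; see Simon [14]. To the best of our knowledge, the factorization and the Hölder estimate are new.

Section 2 collects definitions and auxiliary facts. Section 3 proves the structure theorem and the convergence theorem. Section 4 gives examples showing their sharpness and scope, and Section 5 concludes.

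## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $B(x,r)$ for an open ball, and $P_C$ for the metric projection. For $x\in H$ and $y\in C$,
$$\langle x-P_Cx,y-P_Cx\rangle\le0,\qquad\|P_Cx-y\|^2\le\|x-y\|^2-\|x-P_Cx\|^2.\tag{5}$$

**Definition 2.1.** An operator $M$ on a convex set is called

(i) *$\beta$-strongly monotone*, where $\beta>0$, if $\langle Mx-My,x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y$;

(ii) *pseudo-monotone* if $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge0$;

(iii) *quasi-monotone* if $\langle Mx,y-x\rangle>0$ implies $\langle My,y-x\rangle\ge0$.

*Smooth* means $C^\infty$ in the sense of Fréchet. A *polynomial* is a finite sum of maps $h\mapsto T[h^j]=T[h,\dots,h]$, with $T$ bounded, symmetric and $j$-linear. A nonzero polynomial is nonzero on a dense set. For every $e\in H$ we have the polarization identity
$$T[h_1,\dots,h_j]=\frac1{2^jj!}\sum_{\varsigma\in\{\pm1\}^j}\varsigma_1\cdots\varsigma_j\,T\big[(e+\varsigma_1h_1+\dots+\varsigma_jh_j)^j\big].\tag{6}$$

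**Definition 2.2.** The *order* of a smooth operator $M$ at $z$ is the least $m\ge0$ with $D^mM(z)\ne0$. It is infinite if there is no such $m$. At a point of finite order $m$, the *leading term* is the nonzero homogeneous polynomial
$$M_z(h)=\frac1{m!}D^mM(z)[h^m]=\lim_{r\downarrow0}r^{-m}M(z+rh).\tag{7}$$

Points with $Mz\neq0$ have order $0$. A real analytic operator on a connected open set has finite order everywhere unless it is identically zero.

The following lemma is immediate from Definition 2.1.

**Lemma 2.3.** *Quasi-monotonicity is preserved by multiplication by a nonnegative function, and by the substitution $M\mapsto L^*M(x_0+L\,\cdot)$ for a bounded linear map $L$ between Hilbert spaces. It is also preserved by pointwise limits, provided that each point eventually belongs to the domains.*

The next lemma is a quantitative form of an argument of Aussel and Hadjisavvas [2].

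**Lemma 2.4.** *Let $M$ be continuous and quasi-monotone on an open convex set $U$. Let $y\in U$, and let $B\subset U$ be bounded with $\inf_{x\in B}\langle My,x-y\rangle>0$. Then there is $\rho>0$ such that*
$$\langle Mx,x-y\rangle\ge\rho\|Mx\|\qquad\forall x\in B.\tag{8}$$
*Consequently, if $x_0\in B$ and $e=(x_0-y)/\|x_0-y\|$, then*
$$\|Mx\|\le\frac{2\|x_0-y\|}{\rho}\langle Mx,e\rangle\qquad\forall x\in B\cap B(x_0,\rho/2).\tag{9}$$

*Proof.* By continuity at $y$ and boundedness of $B$, there is $\rho>0$ such that $y'\in U$ and $\langle My',x-y'\rangle>0$ whenever $\|y'-y\|\le\rho$ and $x\in B$. Hence $\langle Mx,x-y'\rangle\ge0$. Minimizing over $y'$ gives (8). For (9), note that $\langle Mx,x_0-y\rangle\ge(\rho-\|x-x_0\|)\|Mx\|$. □

**Lemma 2.5** ([5, 18]). *Let $N:C\to H$ be continuous and pseudo-monotone. A point $x\in C$ satisfies $\langle Nx,y-x\rangle\ge0$ for all $y\in C$ if and only if it satisfies $\langle Ny,y-x\rangle\ge0$ for all $y\in C$. Such a point exists when $C$ is bounded.*

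**Lemma 2.6** ([17]). *Let $F:H\to H$ be $\beta$-strongly monotone and $L_F$-Lipschitz. Let $0<\gamma<2\beta/L_F^2$ and $\eta=1-\sqrt{1-\gamma(2\beta-\gamma L_F^2)}\in(0,1]$. For $\alpha\in(0,1)$, the map $I-\alpha\gamma F$ is $(1-\alpha\eta)$-Lipschitz.*

**Lemma 2.7** ([13]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\nu_n)a_n+\nu_nb_n$, where $\nu_n\in(0,1)$ and $\sum\nu_n=\infty$. Suppose that $\limsup_kb_{n_k}\le0$ along every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

## 3. Main results

The structure theorem uses two assumptions.

**(A1)** $U\subset H$ is nonempty, open and convex.

**(A2)** $M:U\to H$ is smooth and quasi-monotone, and has finite order at every point.

Under (A2), the set where $M\ne0$ is dense in $U$. We put
$$Z=\{z\in U:\langle My,y-z\rangle\ge0\ \ \forall y\in U\}.$$
This set is closed in $U$. We first prove two rigidity statements for polynomials, and then derive estimates for smooth operators from them.

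**Lemma 3.1.** *Let $G:H\to H$ be a nonzero quasi-monotone polynomial of even degree $d$. Then there is a unit vector $a$ with $Gx=\|Gx\|\,a$ for all $x$.*

*Proof.* The top homogeneous part $G_d=\lim_{r\to\infty}r^{-d}G(r\,\cdot)$ is quasi-monotone and even.

Suppose that $\langle G_dv,v\rangle=0$ for all $v$. Quasi-monotonicity then says that $\langle G_dx,y\rangle>0$ implies $\langle G_dy,x\rangle\le0$. Replacing $x$ by $-x$ shows that it also implies $\langle G_dy,x\rangle\ge0$. The polynomial $(x,y)\mapsto\langle G_dy,x\rangle$ therefore vanishes on a nonempty open set, which contradicts $G_d\ne0$.

Hence $V=\{v:\langle G_dv,v\rangle\ne0\}$ is dense. If $\langle G_dv,v\rangle>0$, then for each $x$ we have $\langle G(x-rv),v\rangle>0$ for large $r$, because $d$ is even. Quasi-monotonicity gives $\langle Gx,v\rangle\ge0$. If $\langle G_dv,v\rangle<0$, the same argument applies to $-v$. So for $v\in V$ the function $\langle G\,\cdot,v\rangle$ does not change sign.

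If $G/\|G\|$ took two different values $a$ and $b$, any $v\in V$ close to $a-b$ would satisfy $\langle a,v\rangle>0>\langle b,v\rangle$. This is impossible. □

For a planar map $G=(X,Y)$ of the variables $(s,t)$, we write
$$W(s,t)=sX(s,t)+tY(s,t).$$

**Lemma 3.2.** *Let $G=(X,Y)$ be a quasi-monotone polynomial on $\mathbb R^2$ with $Y\ge0$. Suppose that $W\ge0$ for $t>0$, and that for every $\varepsilon>0$ we have $W(s,-\varepsilon s^2)\le0$ for all large $s$. Then $X\equiv0$.*

*Proof.* Assume that $X\not\equiv0$. For all but finitely many $\varepsilon>0$, the polynomial $s\mapsto G(s,-\varepsilon s^2)$ is nonzero. Fix such an $\varepsilon$ and a number $c>0$. For large $s$, let
$$y=(s,cs),\qquad y'=(2s,-4\varepsilon s^2).$$
Then
$$\langle Gy',y-y'\rangle=-\tfrac12W(y')+(cs+2\varepsilon s^2)\,Y(y').$$
Both terms are nonnegative, and they cannot both vanish because $Gy'\ne0$. Hence $\langle Gy,y-y'\rangle\ge0$, that is, $X(y)\le(c+4\varepsilon s)Y(y)$. Moreover, $W(y)\ge0$ gives $X(y)\ge-cY(y)$. Therefore
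$$|X(s,cs)|\le(c+4\varepsilon s)\,Y(s,cs)\qquad\text{for large }s.$$

Choose $c$ so that restriction to the line $t=cs$ preserves the degrees of $X$ and $Y$. The last inequality shows that $Y\not\equiv0$. Since $\varepsilon$ can be arbitrarily small, it also shows that $\deg X\le\deg Y$.

As $Y\ge0$, its degree is even, so $G$ has even degree. By Lemma 3.1, $G=\|G\|a$. Since $W\ge0$ on the upper half-plane and $G\neq0$ on a dense set, the linear form $\langle a,\cdot\rangle$ is nonnegative on that half-plane. Thus $a=(0,1)$, which contradicts $X\not\equiv0$. □

The next lemma is the main estimate. Its constant does not deteriorate as $Y(0,0)$ tends to zero.

**Lemma 3.3.** *For every integer $m\ge0$ and every $A\ge1$ there is $\Lambda\ge1$ with the following property. Let $G=(X,Y)$ be smooth and quasi-monotone on $J=[-1,1]^2$, with partial derivatives of order $2m+1$ bounded by $A$. Suppose that*

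*(a) $|X|\le AY$ on $J$;*

*(b) $\max_{|t|\le\tau}Y(0,t)\ge\tau^m/A$ for $0<\tau\le1$;*

*(c) $X(0,0)=0<Y(0,0)$.*

*Then $W(s,t)\le0$ for all $(s,t)\in J$ with $t\le-\Lambda s^2$.*

*Proof.* Otherwise, for each $n\ge2$ there is a map $G_n=(X_n,Y_n)$ satisfying the hypotheses such that $W_n>0$ at some point of $J$ with $t\le-ns^2$. By (c) and quasi-monotonicity, $W_n\ge0$ for $t>0$.

**Step 1: choice of a parabola.** Let $\widehat G_n$ be the Taylor polynomial of $G_n$ of degree $2m$ at the origin, and write
$$\langle\widehat G_n(s,t),(s,t)\rangle=\sum_{i,j}c^n_{ij}s^it^j.$$
Let $k=k(m)\ge1$ bound the number of pairs of monomials in this sum, and put $\omega=1/(5k)$. For two nonzero coefficients with $j\ne j'$, consider the ratio
$$|c^n_{ij}|\lambda^j\big/\big(|c^n_{i'j'}|\lambda^{j'}\big).\tag{10}$$
It lies in $[n^{-\omega},n^\omega]$ only when $\log\lambda$ lies in an interval of length at most $2\omega\log n$. These intervals have total length less than $\frac12\log n$. We can therefore choose $\lambda_n\in[\sqrt n,n]$ for which every ratio (10) lies outside $[n^{-\omega},n^\omega]$.

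**Step 2: rescaling.** Since $\lambda_n\le n$, the set
$$E_n=\{(s,t)\in J:t\le-\lambda_ns^2,\ W_n(s,t)>0\}$$
is nonempty. On $E_n$ we have $t<0$, and (a) gives $|t|<A|s|\le A\sqrt{|t|/\lambda_n}$. Hence
$$0<\tau_n:=\sup_{E_n}|t|\le A^2/\lambda_n\to0.$$
Put $\sigma_n=\sqrt{\tau_n/\lambda_n}$ and $L_n(s,t)=(\sigma_ns,\tau_nt)$. Then $\|L_n\|=o(\tau_n^{1/2})$. By Taylor's theorem, uniformly on bounded sets,
$$L_n(G_n-\widehat G_n)\circ L_n=O(\|L_n\|^{2m+2})=o(\tau_n^{m+1}).\tag{11}$$

Let $\kappa_n=\max_J\|L_n\widehat G_n\circ L_n\|$. By (b) and (11), $\kappa_n\ge\tau_n^{m+1}/(2A)$ for large $n$. The polynomials $\kappa_n^{-1}L_n\widehat G_n\circ L_n$ lie on the unit sphere of a finite-dimensional space. Along a subsequence they converge to a nonzero polynomial $G=(X,Y)$, and by (11),
$$\widetilde G_n=(\widetilde X_n,\widetilde Y_n):=\kappa_n^{-1}L_nG_n\circ L_n\to G$$
uniformly on bounded sets.

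The limit is quasi-monotone on $\mathbb R^2$ and has $Y\ge0$. Its function $W$ is the limit of $\kappa_n^{-1}W_n\circ L_n$. Using the definition of $\tau_n$, we obtain
$$W\ge0\ \text{ for }t>0,\qquad W\le0\ \text{ for }t\le-s^2,\ t<-1.\tag{12}$$

**Step 3: the limit has $X\equiv0$.** The coefficient of $s^it^j$ in $W$ is the limit of $\kappa_n^{-1}\sigma_n^{i+2j}c^n_{ij}\lambda_n^j$. By Step 1, $W$ contains at most one monomial of each weight $i+2j$.

If $W\not\equiv0$, let $cs^it^j$ be its monomial of highest weight. For each $\varepsilon>0$, the leading term of $W(s,-\varepsilon s^2)$ is $c(-\varepsilon)^js^{i+2j}$. Taking $\varepsilon=1$ and using (12) gives $c(-1)^j<0$. Thus, for every $\varepsilon>0$, we have $W(s,-\varepsilon s^2)\le0$ for large $s$. This also holds if $W\equiv0$. Lemma 3.2 yields $X\equiv0$, and so $Y\not\equiv0$.

**Step 4: contradiction.** Choose $y_n=(a_n,b_n)$ with $L_ny_n\in E_n$ and $-1\le b_n\le-\frac12$. Then $|a_n|\le1$ and $a_n\widetilde X_n(y_n)>|b_n|\widetilde Y_n(y_n)$, so
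$$|\widetilde X_n(y_n)|>\tfrac12\widetilde Y_n(y_n)\ge0.$$
Passing to a subsequence, assume that $y_n\to y$ and that $\widetilde X_n(y_n)$ has a constant sign $\varsigma$.

Let $h$ lie in the open sector $-\varsigma h_1/2<h_2<0$. Then $\langle\widetilde G_ny_n,h\rangle>0$, and hence $\langle\widetilde G_n(y_n+h),h\rangle\ge0$ for large $n$. In the limit, $h_2Y(y+h)\ge0$, so $Y(y+h)=0$. The nonzero polynomial $Y$ thus vanishes on an open set, which is impossible. □

**Lemma 3.4.** *For every integer $m\ge0$ and every $A\ge1$ there is a constant $K$ with the following property. Let $M$ be smooth and quasi-monotone on $B=B(x,1/A)\subset H$, and suppose that*

*(i) $\|D^iM\|\le A$ on $B$ for $i\le2m+1$;*

*(ii) $\|D^jM(x)\|\ge1/A$ for some $j\le m$;*

*(iii) for some unit vector $e$, $\|My\|\le A\langle My,e\rangle$ on $B$.*

*If $0<\delta\le1/A$ and $y,y'\in B(x,\delta)$ are not zeros of $M$, then*
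$$\Big\|\frac{My}{\|My\|}-\frac{My'}{\|My'\|}\Big\|\le K\delta^{1/2}.$$

*Proof.* All constants in this proof depend only on $m$ and $A$. The left side is at most $2$, so it suffices to treat $\delta$ below such a constant.

By (ii) and (6), there is $w$ with $\|w-e\|\le1/(2A)$ and $\|D^jM(x)[w^j]\|\ge2c$, where $c>0$ is a constant. Then $\|w\|\le3/2$, and (iii) gives
$$\langle M\xi,w\rangle\ge\|M\xi\|/(2A)\qquad\forall\xi\in B.\tag{13}$$
By (i), there is a constant $r\in(0,1/(4A)]$ with $\|D^jM(\xi)[w^j]\|\ge c$ on $B(x,4r)$. In particular, $M$ does not vanish identically on any nondegenerate segment parallel to $w$ in that ball.

Let $6A\delta\le r$. Choose $\rho\in[3A\delta,4A\delta]$ such that $x'=x-\rho w$ satisfies $Mx'\ne0$. For a unit vector $v\perp Mx'$ and $(s,t)\in J$, define
$$\xi(s,t)=x'+r(sv+tw),\qquad G(s,t)=\big(\langle M\xi(s,t),v\rangle,\ \langle M\xi(s,t),w\rangle\big).$$
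All points $\xi(s,t)$ lie in $B(x,4r)$, and $G$ is quasi-monotone by Lemma 2.3.

We check the hypotheses of Lemma 3.3, with a larger constant in place of $A$. The derivative bound follows from (i). Conditions (a) and (c) follow from (13) and the choice of $v$.

For (b), the Taylor polynomial of degree $j$ of $t\mapsto M\xi(0,t)$ has a leading coefficient of norm at least $cr^j/j!$. Taking a $j$-th finite difference shows that its maximum norm on $[-\tau,\tau]$ is at least $c'\tau^j$, for a constant $c'>0$. The remainder is $O(\tau^{j+1})$. With (13) and $j\le m$, this gives (b) for $\tau$ below a constant. It then holds for all $\tau\le1$ after a change of constant, since the maximum in (b) is nondecreasing in $\tau$.

Let $\Lambda$ be given by Lemma 3.3, and let $2\Lambda\delta\le1$. Choose $t\in[-2\Lambda\delta,-\Lambda\delta]$ such that $\xi=\xi(\delta^{1/2},t)$ satisfies $M\xi\ne0$. Lemma 3.3 gives $\langle M\xi,x'-\xi\rangle\ge0$. For $y\in B(x,\delta)$, (13) gives
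$$\langle M\xi,y-x'\rangle\ge\Big(\frac\rho{2A}-\delta\Big)\|M\xi\|>0.$$
Adding, we get $\langle M\xi,y-\xi\rangle>0$, and so $\langle My,y-\xi\rangle\ge0$. Therefore
$$r\delta^{1/2}\langle My,v\rangle\le\langle My,y-x'-rtw\rangle\le(1+6A+3r\Lambda)\,\delta\,\|My\|.$$

This holds for every unit vector $v\perp Mx'$. Hence, if $My\neq0$,
$$\frac{My}{\|My\|}=b\,\frac{Mx'}{\|Mx'\|}+v',\qquad v'\perp Mx',\quad\|v'\|\le K'\delta^{1/2},$$
with a constant $K'$. Taking the inner product with $w$ and using (13) shows that $b>0$ for small $\delta$. Then $1-b\le1-b^2=\|v'\|^2\le\|v'\|$. So $My/\|My\|$ is within $2K'\delta^{1/2}$ of $Mx'/\|Mx'\|$. The same holds for $y'$, and the lemma follows. □

**Theorem 3.5.** *Assume (A1) and (A2).*

*(a) $Z$ is the set of points of odd order. At every point $z$ of even order there is a unique unit vector $u(z)$ with $M_z(h)=\|M_z(h)\|\,u(z)$ for all $h\in H$.*

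*(b) Put $u=0$ on $Z$. Then $M=\|M\|u$. The map $u$ is pseudo-monotone on $U$ and locally Hölder continuous with exponent $1/2$ on $U\setminus Z$.*

*(c) There are a continuous function $g\ge0$ and a continuous pseudo-monotone operator $N$ on $U$, with $\|N\|\le1$, such that*
$$M=gN.$$
*Whenever $M=gN$ with $g\ge0$ and $N$ continuous and pseudo-monotone, $N$ vanishes exactly on $Z$ and $N=\|N\|u$.*

*Proof.* The argument consists of four claims.

**Claim 1.** *Statement (a) holds.*

By (7) and Lemma 2.3, $M_z$ is quasi-monotone on $H$. If the order at $z$ is even, Lemma 3.1 provides $u(z)$. Choose $h$ with $M_z(h)\ne0$ and $\langle u(z),h\rangle<0$. By (7), $\langle M(z+rh),rh\rangle<0$ for small $r>0$, so $z\notin Z$.

Conversely, let $z\notin Z$. There is $y\in U$ with $\langle My,z-y\rangle>0$. Lemma 2.4, applied to a small ball around $z$, gives a unit vector $e$ and a constant $A$ such that
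$$\|Mx\|\le A\langle Mx,e\rangle\qquad\text{for all }x\text{ near }z.\tag{14}$$
By (7), $\|M_z(h)\|\le A\langle M_z(h),e\rangle$ for all $h$. If the order were odd, adding these inequalities for $h$ and $-h$ would give $M_z\equiv0$. So the order is even.

**Claim 2.** *$M=\|M\|u$, and $u$ is locally $\frac12$-Hölder on $U\setminus Z$.*

At points of order $0$ we have $u=M/\|M\|$, which gives the first assertion.

Fix $z\notin Z$, of order $m$. By (14) and continuity of the derivatives, there is $A$ such that $B(z,2/A)\subset U\setminus Z$ and the hypotheses of Lemma 3.4 hold at every $x\in B(z,1/A)$. If $x\notin Z$ and $M_x(h)\ne0$, then (7) gives
$$u(x)=\lim_{r\downarrow0}\frac{M(x+rh)}{\|M(x+rh)\|}.$$
So for $x,y\in B(z,1/(2A))$ and $\|x-y\|<\delta\le1/A$, Lemma 3.4 yields $\|u(x)-u(y)\|\le K\delta^{1/2}$. Now let $\delta\downarrow\|x-y\|$.

**Claim 3.** *$u$ is pseudo-monotone.*

Suppose that $\langle u(x),y-x\rangle\ge0>\langle u(y),y-x\rangle$. Then $y\notin Z$. By continuity and density, some $y'$ near $y$ satisfies $\langle My',y'-x\rangle<0$, so $x\notin Z$ as well.

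Replacing $y$ by $y+\varepsilon u(x)$, with $\varepsilon>0$ small, makes both inequalities strict. By Claim 2 they remain strict after $x$ and $y$ are moved slightly to points where $M\ne0$. This contradicts the quasi-monotonicity of $M$.

**Claim 4.** *Statement (c) holds.*

Let $\chi(x)=\min\{1,\operatorname{dist}(x,Z)\}^{1/2}$, with $\chi\equiv1$ if $Z=\emptyset$. The operator $N=\chi u$ is continuous and pseudo-monotone. Put $g=\|M\|/\chi$ on $U\setminus Z$ and $g=0$ on $Z$. Since $M$ is locally Lipschitz and vanishes on $Z$, we have $g(x)=O(\operatorname{dist}(x,Z)^{1/2})$ near each point of $Z$. So $g$ is continuous, and $M=gN$.

Now take any factorization as in (c). The identity $N=\|N\|u$ holds where $M\ne0$, and by continuity on all of $U\setminus Z$. If $Nz=0$, pseudo-monotonicity gives $\langle Ny,y-z\rangle\ge0$ for all $y$, so $z\in Z$. If $z\in Z$, then $\langle Ny,y-z\rangle\ge0$ on a dense set, hence on $U$. Taking $y=z-rNz$ with $r\downarrow0$ gives $Nz=0$. □

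**Corollary 3.6.** *Assume (A1) and (A2). Let $C\subset U$, and suppose that $\{x\in C:Mx\ne0\}$ is dense in $C$. Then*
$$\begin{aligned}S&=\{x\in C:\langle u(y),y-x\rangle\ge0\ \ \forall y\in C\}\\&=\{x\in C:\langle u(x),y-x\rangle\ge0\ \ \forall y\in C\}.\end{aligned}\tag{15}$$
*This set is nonempty if $C$ is bounded. Every point of $\Omega\setminus S$ is a zero of even order. For every $\varepsilon>0$, the operator $M+\varepsilon N$ is pseudo-monotone, and its variational inequality on $C$ has solution set $S$.*

*Proof.* By density and continuity, $M$ and $N$ have the same Minty solutions on $C$. Lemma 2.5 gives (15) and the existence statement. If $x\in\Omega$, and either $Mx\ne0$ or $x\in Z$, then $x$ belongs to the last set in (15). Finally, $M+\varepsilon N=(g+\varepsilon)N$ is a positive multiple of $N$. □

**Remark 3.7.** Definition (3) involves the values of $M$ on all of $C$. By (15), membership of $x$ in $S$ is decided by the first nonzero Taylor term of $M$ at $x$ and one linear minimization over $C$.

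We now turn to problem (4), under the following assumptions.

**(A3)** $M:H\to H$ is smooth and quasi-monotone. On every bounded set $B$, each derivative of $M$ is bounded, and there is $m$ with
$$\inf_{x\in B}\ \max_{0\le j\le m}\|D^jM(x)\|>0.$$

**(A4)** $S\ne\emptyset$, and $\{x\in C:Mx\ne0\}$ is dense in $C$.

**(A5)** $F:H\to H$ is $\beta$-strongly monotone and $L_F$-Lipschitz.

**(A6)** $\alpha_n\in(0,1)$ and $\epsilon_n\ge0$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\epsilon_n/\alpha_n\to0$.

Assumption (A3) implies (A2) with $U=H$, so $u$ is defined on $H$. By (A4) and (A5), problem (4) has a unique solution $x^\dagger$.

---

**Algorithm 3.1.** Normalized inertial projection method.

**Initialization.** Choose $x_0,x_1\in H$, $\ell\in(0,1)$ and $\gamma\in(0,2\beta/L_F^2)$. For $n\ge1$, perform the following steps.

**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and put
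$$w_n=P_C\big(x_n+\theta_n(x_n-x_{n-1})\big).$$

**Step 2.** Put $y_n=P_C(w_n-u(w_n))$ and $r_n=w_n-y_n$.

**Step 3.** Put $t_n=w_n-\tau_nr_n$, where $\tau_n$ is the largest $\tau\in\{1,\ell,\ell^2,\dots\}$ with
$$\langle u(w_n-\tau r_n),r_n\rangle\ge\tfrac12\|r_n\|^2.\tag{16}$$

**Step 4.** Put $z_n=P_{H_n}w_n$, where $H_n=\{x\in C:\langle u(t_n),x-t_n\rangle\le0\}$.

**Step 5.** Put $x_{n+1}=z_n-\alpha_n\gamma Fz_n$.

---

**Remark 3.8.** The scheme follows [11, 15, 16], with $u$ in place of $M$ and an added projection in Step 1. Normalized directions are classical in quasi-convex minimization [10]. Derivatives of $M$ are needed only at its zeros, where $u$ is given by Theorem 3.5.

A quasi-monotone $M\not\equiv0$ on $H$ satisfies (A3) if it is a polynomial, because its top derivative is a nonzero constant. By compactness, it also satisfies (A3) if it is analytic and $\dim H<\infty$. Given (A3), the density condition in (A4) holds when $C$ has an interior point. It also holds when $M$ is analytic and not identically zero on $C$, as one sees by restricting $M$ to segments.

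**Lemma 3.9.** *Assume (A3) and (A4). Then Steps 3 and 4 are well defined, $S\subset H_n$, and*
$$d_n:=\|w_n-z_n\|\ge\tfrac12\tau_n\|r_n\|^2.$$

*Proof.* Since $w_n\in C$, (5) gives
$$\langle u(w_n),r_n\rangle\ge\|r_n\|^2.\tag{17}$$
If $r_n=0$, then (16) holds with $\tau=1$. Otherwise $w_n\notin Z$, so $u$ is continuous at $w_n$ and (16) holds for small $\tau$. As $t_n\in C$, (15) gives $S\subset H_n$. Finally, $\|u(t_n)\|\le1$ and $z_n\in H_n$, so
$$d_n\ge\langle u(t_n),w_n-z_n\rangle\ge\langle u(t_n),w_n-t_n\rangle\ge\tfrac12\tau_n\|r_n\|^2.\qquad\square$$

**Lemma 3.10.** *Assume (A3) and (A4). If $w_{n_k}\rightharpoonup z$ and $d_{n_k}\to0$, then $z\in S$.*

*Proof.* We write $n$ for $n_k$. Clearly $z\in C$. If $z\notin S$, there is $y\in C$ with $\langle My,z-y\rangle=3\zeta>0$. Apply Lemma 2.4 to
$$B=\big\{x:\|x\|\le1+\sup\nolimits_k\|w_{n_k}\|,\ \langle My,x-y\rangle\ge\zeta\big\}.$$
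This set does not meet $Z$. For large $n$, it contains a ball of fixed radius around $w_n$.

By (9) and (A3), the hypotheses of Lemma 3.4 hold at $x=w_n$ with $m$ and $A$ independent of $n$. The map $u$ is continuous off $Z$, the nonzeros of $M$ are dense, and $\|u\|\le1$. Hence there is $K$ such that, for large $n$,
$$\|u(x)-u(w_n)\|\le K\|x-w_n\|^{1/2}\qquad\forall x\in H.\tag{18}$$

By the same continuity and density, (8) gives $\langle u(w_n),w_n-y\rangle\ge\rho$. By (5), $\langle u(w_n),y_n-y\rangle\le\langle r_n,y_n-y\rangle$. Therefore
$$\rho\le\langle u(w_n),r_n\rangle+\langle u(w_n),y_n-y\rangle\le\|r_n\|\,(1+\|y_n-y\|).$$
By (17), $\|r_n\|\le1$, so the points $y_n$ are bounded. Thus $\|r_n\|\ge c$ for some $c>0$.

By (17) and (18), the test (16) is passed whenever $\tau\le\|r_n\|/(4K^2)$. It follows that $\tau_n\ge\min\{1,\ell c/(4K^2)\}$. Lemma 3.9 now bounds $d_n$ away from zero, a contradiction. □

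**Theorem 3.11.** *Assume (A3)–(A6). Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the solution $x^\dagger$ of (4). If the BVIP (1) has a solution $x^*$ that is not a zero of $M$ of even order, then $x^\dagger=x^*$.*

*Proof.* Write $p=x^\dagger$ and $a_n=\|x_n-p\|^2$, and let $\eta$ be as in Lemma 2.6. By (5) and Lemma 3.9,
$$\|w_n-p\|\le\|x_n-p\|+\epsilon_n,\qquad\|z_n-p\|^2\le\|w_n-p\|^2-d_n^2.\tag{19}$$
Moreover,
$$x_{n+1}-p=(I-\alpha_n\gamma F)z_n-(I-\alpha_n\gamma F)p-\alpha_n\gamma Fp.\tag{20}$$

**Claim 1.** *The sequences $\{x_n\}$, $\{w_n\}$ and $\{z_n\}$ are bounded.*

Let $K_1=\gamma\|Fp\|+\sup_n\epsilon_n/\alpha_n$. By (19), (20) and Lemma 2.6,
$$\|x_{n+1}-p\|\le(1-\alpha_n\eta)\|x_n-p\|+\alpha_nK_1.$$
By induction, $\|x_n-p\|\le\max\{\|x_1-p\|,K_1/\eta\}$. The claim follows from (19).

**Claim 2.** *There is a constant $K_2$ such that*
$$a_{n+1}\le(1-\alpha_n\eta)(a_n-d_n^2)+\alpha_n\eta b_n,\qquad b_n=\frac1\eta\Big(K_2\frac{\epsilon_n}{\alpha_n}+2\gamma\langle Fp,p-x_{n+1}\rangle\Big).$$

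Applying $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ to (20) gives
$$a_{n+1}\le(1-\alpha_n\eta)\|z_n-p\|^2+2\alpha_n\gamma\langle Fp,p-x_{n+1}\rangle.$$
By (19) and Claim 1, $\|z_n-p\|^2\le a_n-d_n^2+K_2\epsilon_n$ for some $K_2$.

**Claim 3.** *$a_n\to0$.*

Suppose that $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Since $\{b_n\}$ is bounded and $\alpha_n\to0$, Claim 2 gives $d_{n_k}\to0$. Hence
$$\|x_{n_k+1}-w_{n_k}\|\le d_{n_k}+\alpha_{n_k}\gamma\|Fz_{n_k}\|\to0.$$
By Lemma 3.10, every weak cluster point of $\{x_{n_k+1}\}$ lies in $S$. So (4) gives $\limsup_kb_{n_k}\le0$, and Lemma 2.7 proves the claim.

For the last assertion, Corollary 3.6 gives $x^*\in S\subset\Omega$. Thus $x^*$ solves (4), and $x^*=x^\dagger$ by uniqueness. □

## 4. Examples

The first three examples show that the exponent in Theorem 3.5 cannot be improved, and that neither finite order nor openness of the domain can be dropped. We use the fact that the gradient of a differentiable quasi-convex function is quasi-monotone [8].

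**Example 4.1** (The exponent $1/2$ is optimal). Let $r(s)>0$ be the root of $r^3+s^4r=1$. This function is smooth. For large $|s|$ it equals $s^{-4}\psi(s^{-12})$, where $\psi$ is the smooth solution near $x=0$ of $x\psi^3+\psi=1$. Hence $r''$ is bounded. Choose $k$ with $2k\ge\sup|r''|$, and put
$$f(s,t)=q^3+s^4q,\qquad q=t+ks^2.$$

For $b>0$, the sublevel sets of $f$ at the levels $\pm b^6$ are
$$\{(s,t):t\le\pm b^2r(s/b)-ks^2\},$$
and the sublevel set at level $0$ is $\{t\le-ks^2\}$. All of them are convex by the choice of $k$. So the polynomial
$$M=\nabla f=\big(2ks(3q^2+s^4)+4s^3q,\ \ 3q^2+s^4\big)$$
is quasi-monotone on $\mathbb R^2$. Its only zero is the origin, where the leading term is $(0,3t^2)$ and $u=(0,1)$.

The ratio of the components of $M$ equals $2ks$ when $q=0$, and $2ks+s$ when $q=s^2$. For the same $s\neq0$, these two points are at distance $s^2$. Hence $u$ is not Hölder continuous near the origin with any exponent greater than $1/2$. By Theorem 3.5(c), neither is any continuous pseudo-monotone factor $N$. In particular, $N$ cannot be chosen polynomial or even locally Lipschitz.

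**Example 4.2** (One zero of infinite order). Let $e\in\mathbb R^2$ be a unit vector, and put
$$Mx=\exp(-1/\|x\|^2)\Big(\frac{x}{\|x\|}+2e\Big),\qquad M0=0.$$
This operator is smooth. It is quasi-monotone, being a nonnegative multiple of a subgradient of the convex function $\|x\|+2\langle e,x\rangle$.

Suppose that $M=gN$, with $g\ge0$ and $N$ continuous and pseudo-monotone. The direction of $M$ has no limit at the origin, so $N0=0$. Pseudo-monotonicity then gives $\langle My,y\rangle\ge0$ for all $y$. This fails at $y=-e$.

**Example 4.3** (A boundary zero). The linear map $M(s,t)=(-t,-s)$ is quasi-monotone on the closed positive quadrant, where it is the gradient of the quasi-convex function $-st$. Its direction has no limit at the origin, and $\langle My,y\rangle<0$ in the interior. As in Example 4.2, there is no factorization on the closed quadrant.

**Example 4.4** (Infinitely many non-Minty zeros). Let $H=L^2([0,1])$ and $C=\{x:\|x\|\le2\}$. Let $V$ be the Volterra operator $(Vx)(t)=\int_0^tx(s)\,ds$, which is monotone. For $b\in H\setminus\{0\}$, put
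$$Mx=(1-\|x\|^2)^2(Vx-b).$$
This is a quasi-monotone polynomial, and $\Omega$ contains the unit sphere. Since $S$ is convex and $0\notin\Omega$, infinitely many points of that sphere lie outside $S$.

An orthonormal sequence satisfies $e_n\rightharpoonup0$ and $Me_n=0$, while $M0\ne0$. So $\|M\|$ is not weakly sequentially lower semicontinuous, and the hypotheses of [11] and [12] fail. Nevertheless, (A3) and (A4) hold by Remark 3.8 and Corollary 3.6. Theorem 3.11 therefore applies for every $F$ satisfying (A5).

## 5. Conclusions

On an open convex set, a smooth quasi-monotone operator without zeros of infinite order is a nonnegative multiple of a continuous pseudo-monotone operator. Its zeros of odd order satisfy Minty's inequality. Its zeros of even order are removable singularities of the direction field, which extends across them with the optimal Hölder exponent $1/2$.

Under (A3)–(A6), this gives a strongly convergent inertial projection method for the bilevel problem over the Minty solution set. The method also finds the solution of problem (1), provided that this solution exists and is not a zero of even order. It does not find a solution lying in $\Omega\setminus S$. Such points are removed by the arbitrarily small perturbation $M+\varepsilon N$.
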